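# A descent method for the nonlinear complementarity problem and the threshold p = 2

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen and Pan proposed a derivative-free descent method for the nonlinear complementarity problem (NCP), based on the p-norm version of the Fischer-Burmeister function, and proved its convergence for strongly monotone mappings. We study the same method when the mapping is the sum of the gradient of a $C^2$ convex function and a $C^1$ strongly monotone composite mapping. Suppose that the NCP is solvable, and that the mapping is Lipschitz continuous or the solution set is bounded. We show that for $1<p<2$ the whole sequence of iterates converges to a solution from every starting point, although solutions may be nonunique and level sets unbounded. This range of $p$ is exact. For every $p\ge2$, which includes the Fischer-Burmeister case, there are planar problems satisfying the same assumptions on which the iterates tend to infinity, or stay bounded without converging. We also show that the structural assumption cannot be replaced by cocoercivity.

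**Keywords** NCP · Merit function · Descent method · Convergence of iterates

## 1 Introduction

Given a continuously differentiable mapping $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad \langle x,F(x)\rangle=0. \tag{1}$$

For $p>1$, its solutions are the zeros of the merit function

$$\Psi_p(x):=\sum_{i=1}^n\psi_p(x_i,F_i(x)),\qquad \psi_p:=\tfrac12\phi_p^2,\qquad \phi_p(a,b):=\|(a,b)\|_p-a-b.$$

Here $\phi_2$ is the Fischer-Burmeister function [8], and the general $\phi_p$ appears in [14]. Chen and Pan [6] minimized $\Psi_p$ along the direction

$$d(x):=-\big(\nabla_b\psi_p(x_i,F_i(x))\big)_{i=1}^n, \tag{2}$$

which needs no derivatives of $F$. For $p=2$ this direction goes back to Geiger and Kanzow [9]; see also [4, 11]. The convergence result [6, Proposition 4.1] says that, for strongly monotone $F$, the iterates have accumulation points and each of them solves (1). It treats all $p$ alike, whereas the experiments in [6] favor $p<2$.

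Several related methods use other merit functions or directions [5, 10, 12, 13, 15]. Under monotonicity their accumulation points can be shown to be solutions [13, 15], and under strong monotonicity linear rates are available [5, 12, 15]. The influence of $p$ is analyzed in [5] for a penalized merit function and a different direction; there $p$ affects the speed of convergence. To our knowledge, the published results in this line obtain bounded iterates from bounded level sets, and convergence of the whole sequence from uniqueness of the solution. Projection methods of extragradient type need neither property [7, Chap. 12], but they are not descent methods for $\Psi_p$.

In this paper, we leave the algorithm of [6] unchanged and remove both properties. We consider mappings

$$F(x)=\nabla f(x)+A^TG(Ax), \tag{3}$$

with $f$ convex and $C^2$, $G$ strongly monotone and $C^1$, and $A$ an arbitrary matrix. Assume that (1) is solvable, and that $F$ is Lipschitz continuous or the solution set is bounded. Theorem 4.1 shows that the iterates converge to a solution whenever $1<p<2$. Propositions 5.1 and 5.2 show that this fails for every $p\ge2$, even with $A=0$. Thus the method converges on this entire class of problems if and only if $1<p<2$.

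The proof uses quasi-Fejér monotonicity, as in the analysis of steepest descent in [3]. The main work is to sum two error terms. The first is of the size of $\Psi_p$, and its summation requires $p<2$. The second is not controlled by the decay of $\Psi_p$ alone, and we sum it by using $f$ as an additional Lyapunov function.

Throughout, $\|\cdot\|$ is the Euclidean norm, $q:=\min\{p,2\}$, and $r(x):=\min\{x,F(x)\}$ componentwise. The letters $c,C$ denote positive constants that may change from line to line. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ for $X\lesssim Y\lesssim X$.

## 2 Preliminaries

This section introduces the class of mappings and records the properties that we need. Put $H(x,y):=\langle x-y,F(x)-F(y)\rangle$.

**Definition 2.1** *The mapping $F$ is*

(a) *monotone if $H(x,y)\ge0$ for all $x,y$;*

(b) *strongly monotone if $H(x,y)\ge\mu\|x-y\|^2$ for some $\mu>0$ and all $x,y$;*

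(c) *cocoercive if $H(x,y)\ge\mu\|F(x)-F(y)\|^2$ for some $\mu>0$ and all $x,y$;*

(d) *decomposable if it has the form (3), where $f:\mathbb R^n\to\mathbb R$ is convex and $C^2$, $A\in\mathbb R^{l\times n}$, and $G:\mathbb R^l\to\mathbb R^l$ is $C^1$ and strongly monotone.*

In case (d) we write $S(x):=A^TG(Ax)$ and let $\mu$ be the modulus of $G$. Every strongly monotone $C^1$ mapping is decomposable ($f=0$, $A=I$). So is every monotone $C^1$ mapping with symmetric Jacobian ($A=0$).

**Lemma 2.1** *Let $F$ be decomposable. Let $\Omega$ be $\mathbb R^n$ or a closed ball centered at the origin, and suppose $\|\nabla F\|\le L$ on $\Omega$. Then $\|\nabla^2f\|\le L$ on $\Omega$ and, uniformly in $x,y\in\Omega$ and $w\in\mathbb R^n$,*

$$\|F(x)-F(y)\|^2+\|A(x-y)\|^2\lesssim H(x,y), \tag{4}$$

$$|\langle S(x)-S(y),w\rangle|\lesssim H(x,y)^{1/2}\|Aw\|. \tag{5}$$

*Proof* Both $\nabla^2f$ and $\nabla S$ are positive semidefinite, so $\|\nabla^2f\|\le L$ and $\|\nabla S\|\le2L$ on $\Omega$. Let $Q$ be the mean of $\nabla^2f$ over $[y,x]$. We obtain the Baillon-Haddad inequality [1] in the form

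$$\|\nabla f(x)-\nabla f(y)\|^2=\|Q(x-y)\|^2\le L\langle x-y,Q(x-y)\rangle\le LH(x,y).$$

Also, $\mu\|A(x-y)\|^2\le H(x,y)$. Let $P$ be the orthogonal projector onto the range of $A^T$. Then $P\Omega\subseteq\Omega$, $S(x)=PS(Px)$ and $\|Pw\|\lesssim\|Aw\|$. Hence

$$|\langle S(x)-S(y),w\rangle|\le2L\|P(x-y)\|\|Pw\|,$$

and both estimates follow. □

The next lemma is a form of the Brézis-Haraux property [2].

**Lemma 2.2** *Let $F$ be decomposable and fix $y\in\mathbb R^n$. Then $\langle x-w,F(x)-F(y)\rangle$ is bounded below as $x$ ranges over $\mathbb R^n$ and $w$ over a bounded set.*

*Proof* The gradient inequality for $f$, used at $x$ and at $y$, gives

$$\langle x-w,\nabla f(x)-\nabla f(y)\rangle\ge f(y)-f(w)+\langle\nabla f(y),w-y\rangle.$$

With $g:=\|G(Aw)-G(Ay)\|$, we also have

$$\langle x-w,S(x)-S(y)\rangle\ge\mu\|A(x-w)\|^2-g\|A(x-w)\|\ge-g^2/(4\mu).\qquad\square$$

Finally, we quote [7, Theorems 2.3.3 and 2.4.4].

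**Lemma 2.3** *Let $F$ be continuous and monotone. The solution set of (1) is nonempty and bounded if and only if $F(y)>0$ for some $y\ge0$. If $F$ is strongly monotone, then (1) has exactly one solution.*

## 3 Estimates for the family of NCP functions

In this section, constants depend only on $p$ and $n$. For $(a,b)\in\mathbb R^2$, write

$$m:=\min\{a,b\},\quad N:=\|(a,b)\|_p,\quad u:=\nabla_a\psi_p(a,b),\quad v:=\nabla_b\psi_p(a,b).$$

By [6, Proposition 3.2], $\psi_p$ is $C^1$, with $u=v=0$ at the origin and

$$u=-(1-\gamma_a)\phi_p,\qquad v=-(1-\gamma_b)\phi_p$$

elsewhere. Here $\gamma_a:=\operatorname{sgn}(a)(|a|/N)^{p-1}$ and $\gamma_b:=\operatorname{sgn}(b)(|b|/N)^{p-1}$ are the partial derivatives of $N$. For $ab\ne0$, differentiation gives

$$|\partial_a\gamma_a|\le\frac{p-1}{|a|},\qquad|\partial_b\gamma_b|\le\frac{p-1}{|b|},\qquad|\partial_b\gamma_a|=|\partial_a\gamma_b|\le\frac{p-1}{N}. \tag{6}$$

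Part (a) below is known [5, 14]; we include its short proof.

**Lemma 3.1** *Let $p>1$ and $(a,b)\neq(0,0)$.*

(a) *$-\phi_p(a,b)=\theta m$ with $2-2^{1/p}\le\theta\le4$, and $\theta\le1$ if $m>0$. Hence $|u|,|v|\le8|m|$.*

(b) *If $a\le b$, then $u=\theta_1a$ and $v=\theta_2a(|a|/N)^p$ with $\theta_1,\theta_2\asymp1$, and $\theta_2\le1$ if $a>0$. The same holds with $(a,u)$ and $(b,v)$ interchanged. In particular, $uv\asymp|m|^{p+2}/N^p$.*

(c) *$v\le b$. If $a>0$ and $b\le a$, then $|b|^p/N^{p-1}\lesssim b-v\lesssim|b|^p/a^{p-1}$.*

*Proof* (a) By symmetry, let $a\le b$. The quantity $a+b-N$ is nondecreasing in $b$ and is at most $a$. Thus $2a-2^{1/p}|a|\le-\phi_p\le a$, which gives the claim.

(b) For $a\le b$ we have $1-2^{1/p-1}\le1-\gamma_a\le2$. Put $s:=(|a|/N)^p$. If $b\le0$, then $s\in[1/2,1]$ and $1-\gamma_b\in[1,2]$. If $b>0$, then $1-\gamma_b=1-(1-s)^{1-1/p}$ lies between $(1-1/p)s$ and $s$. Now apply (a).

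(c) We have $-\phi_p\le b$. The factor $1-\gamma_b$ belongs to $[0,1]$ if $b\ge0$ and is at least $1$ if $b<0$. In both cases $v\le b$. For $a>0$ and $b\le a$, part (a) yields

$$b-v=(N-a)+\theta|b|^p/N^{p-1},$$

and $0\le N-a\le|b|^p/(pa^{p-1})$ by concavity of the $p$th root. □

Define $\Gamma(x):=\sum_i\nabla_a\psi_p(x_i,F_i(x))\,\nabla_b\psi_p(x_i,F_i(x))$. If $x$ is not a solution, Lemma 3.1 gives

$$\Psi_p(x)\asymp\|r(x)\|^2,\qquad\|d(x)\|\le8\|r(x)\|,\qquad\frac{\Psi_p(x)^{1+p/2}}{(\|x\|+\|F(x)\|)^p}\lesssim\Gamma(x)\lesssim\Psi_p(x). \tag{7}$$

The following two inequalities compare $d(x)$ with $-F(x)$.

**Proposition 3.1** *Let $1<p<2$. For all $x\in\mathbb R^n$ and $z\ge0$,*

$$\langle x-z,d(x)\rangle\le-\langle x-r(x)-z,F(x)\rangle+C\|x\|^{2-p}\|d(x)\|^p, \tag{8}$$

$$\langle F(x),d(x)\rangle\le-c\|d(x)\|^2+C\,\Gamma(x)^{1-1/p}\,\Psi_p(x)^{1/p}. \tag{9}$$

*Proof* We prove two scalar inequalities, both trivial at the origin. The first is

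$$a(b-v)\le mb+C|a|^{2-p}|v|^p.$$

If $a\le b$, then $av\ge0$ and $ab=mb$. If $b<a$, then $mb\ge0$ and $|v|\asymp|b|$. In this case, by Lemma 3.1(c), the left side is nonpositive for $a\le0$ and at most $Ca^{2-p}|b|^p$ for $a>0$. Summing over the coordinates and using Hölder's inequality gives (8) for $z=0$. The general case follows because $-d(x)\le F(x)$ and $z\ge0$.

The second inequality is

$$cv^2\le bv+C(uv)^{1-1/p}|m|^{2/p}.$$

If $b\le a$, then $bv\asymp v^2$. If $a<b$, then Lemma 3.1(b) gives

$$v^2+|bv|\lesssim N|v|\lesssim|m|^{p+1}N^{1-p}\asymp(uv)^{1-1/p}|m|^{2/p}.$$

Summation and Hölder's inequality give (9). □

For $p<2$ the gradient of $\psi_p$ is not Lipschitz continuous. The next estimate replaces the usual descent lemma.

**Proposition 3.2** *Let $p>1$. For all $a,b,s\in\mathbb R$ and $t\in(0,1]$,*

$$\psi_p(a-tv,b+s)\le\psi_p(a,b)-tuv+vs+Ct^{q-1}\Big(tuv+\frac{s^2}{t}\Big)+Ct^2v^2. \tag{10}$$

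*Proof* Let $w=(a,b)$ and $h=(-tv,s)$. Since $\|h\|^2\le t^2v^2+t^{q-2}s^2$, any remainder of order $\|h\|^2$ is allowed in (10). As $\phi_p$ is Lipschitz continuous, this settles the case $m=0$.

For $m\ne0$, put $\delta:=\phi_p(w+h)-\phi_p(w)-\nabla\phi_p(w)^Th$. Then

$$\psi_p(w+h)-\psi_p(w)-\nabla\psi_p(w)^Th=\phi_p(w)\delta+\tfrac12\big(\phi_p(w+h)-\phi_p(w)\big)^2.$$

It remains to bound $|m\delta|$. There are three cases.

1. If $\|h\|\ge|m|/2$, then $|\delta|\lesssim\|h\|$ gives $|m\delta|\lesssim\|h\|^2$.
2. If $\|h\|<|m|/2$ and $|m|=\min\{|a|,|b|\}$, both coordinates have modulus at least $|m|/2$ on $[w,w+h]$. Then (6) gives $|m\delta|\lesssim\|h\|^2$.
3. If $\|h\|<|m|/2$ and $|m|=\max\{|a|,|b|\}$, then $uv\asymp m^2$. The segment $|m|^{-1}[w,w+h]$ lies in the annulus $1/2\le\|\cdot\|\le2$, on which $\nabla\phi_p$ is Hölder continuous with exponent $q-1$. By homogeneity,

$$|m\delta|\lesssim|m|^{2-q}\|h\|^q\lesssim t^{q-1}\Big(tm^2+(tm^2)^{1-q/2}(s^2/t)^{q/2}\Big)\lesssim t^{q-1}\Big(tuv+\frac{s^2}t\Big).\qquad\square$$

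## 4 Convergence of the descent method

We now turn to Algorithm 4.1 of [6], with stopping tolerance zero.

**Algorithm 4.1**

(Step 0) Fix $p>1$, $x^0\in\mathbb R^n$ and $\sigma,\beta\in(0,1)$, and put $k:=0$.

(Step 1) Stop if $\Psi_p(x^k)=0$.

(Step 2) Put $d^k:=d(x^k)$, as in (2).

(Step 3) Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with

$$\Psi_p(x^k+td^k)\le(1-\sigma t^2)\Psi_p(x^k). \tag{11}$$

(Step 4) Put $x^{k+1}:=x^k+t_kd^k$, increase $k$ by one and return to Step 1.

For monotone $F$, the vector $d^k$ is a descent direction [6, Lemma 4.1], so Step 3 is well defined. A finite run ends at a solution, and we therefore consider infinite runs. Write

$$V_k:=\Psi_p(x^k),\qquad\Gamma_k:=\Gamma(x^k),\qquad R_k:=1+\max_{j\le k}\|x^j\|.$$

Since $V_k$ decreases, $\{r(x^k)\}$ and $\{d^k\}$ are bounded by (7). From now on, constants may depend on $F$, the data of Step 0 and a chosen reference point, but not on iteration indices or trial steps.

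**Lemma 4.1** *Let $p>1$ and let $F$ be decomposable. Suppose that $F$ is Lipschitz continuous or $\{x^k\}$ is bounded. Then*

(a) *$t_k\gtrsim V_k^{p/2}/R_k^p$;*

(b) *$t_k\Gamma_k+t_k\|Ad^k\|^2+t_k^2V_k\lesssim V_k-V_{k+1}$;*

(c) *$V_k=O(k^{-1/p})$ if $\{x^k\}$ is bounded.*

*Proof* Apply Lemma 2.1 with $\Omega=\mathbb R^n$ if $F$ is Lipschitz continuous, and otherwise with a ball containing all segments $[x^k,x^k+d^k]$. For $t\in(0,1]$, put $s:=F(x^k+td^k)-F(x^k)$ and $D(t):=\langle d^k,s\rangle$. By (4) and (7),

$$\|s\|^2/t+t\|Ad^k\|^2\lesssim D(t),\qquad t\Gamma_k+D(t)\lesssim tV_k. \tag{12}$$

Summing (10) over the coordinates therefore gives

$$\Psi_p(x^k+td^k)\le V_k-(1-C_0t^{q-1})\big(t\Gamma_k+D(t)\big)+Ct^2V_k.$$

If $C_0t^{q-1}>1/2$, then $t$ is bounded away from zero, and (12) gives $t\Gamma_k+D(t)\lesssim t^2V_k$. Consequently, for all $t\in(0,1]$,

$$\Psi_p(x^k+td^k)\le V_k-\tfrac12\big(t\Gamma_k+D(t)\big)+C_1t^2V_k. \tag{13}$$

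(a) By (13), every trial step $t\le\Gamma_k/(2(C_1+\sigma)V_k)$ satisfies (11). Since $\Gamma_k\lesssim V_k$, it follows that $t_k\gtrsim\Gamma_k/V_k$. Now use (7) and $\|F(x^k)\|\lesssim R_k$.

(b) By (11), $\sigma t_k^2V_k\le V_k-V_{k+1}$. Combine this with (12) and (13) at $t=t_k$.

(c) By (11) and (a), $V_{k+1}^{-p}\ge V_k^{-p}(1+\sigma t_k^2)\ge V_k^{-p}+c$. □

This proof uses decomposability only through (4). Hence the lemma also holds, with $A=0$, for every cocoercive $C^1$ mapping. We use this observation in Sect. 5.

The next lemma is the central estimate. It does not presuppose bounded iterates when $F$ is Lipschitz continuous.

**Lemma 4.2** *In the setting of Lemma 4.1, let $1<p<2$ and let $z$ solve (1). Put*

$$H_k:=H(x^k,z),\qquad e_k:=t_kV_k+t_k\|x^k\|^{2-p}\|d^k\|^p,\qquad\kappa:=p(p-1)/2.$$

*Then, for all $k$ and $K$,*

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-t_kH_k+Ce_k, \tag{14}$$

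$$\sum_{k<K}e_k\lesssim R_K^p+R_K^{2-\kappa}. \tag{15}$$

*Proof* Enlarge $\Omega$ to contain $z$. Since $x^k-r(x^k)\ge0$, $F(z)\ge0$ and $\langle z,F(z)\rangle=0$, we have

$$\langle x^k-r(x^k)-z,F(x^k)\rangle\ge H_k-\langle r(x^k),F(x^k)-F(z)\rangle\ge\tfrac12H_k-CV_k,$$

where the last step uses (4) and (7). Expanding $\|x^k+t_kd^k-z\|^2$, and using (8) and $t_k^2\|d^k\|^2\lesssim t_kV_k$, proves (14).

To prove (15), fix $K$ and put $R:=R_K$. For an integer $j\ge0$, let $\varepsilon:=2^{-j}V_0^{1/2}$ and consider the block

$$B:=\{k<K:\ \varepsilon^2/4<V_k\le\varepsilon^2\}.$$

If $B$ is nonempty, it has the form $\{k_1,\dots,k_2-1\}$ with $k_2\le K$. Note that $\varepsilon\lesssim R$. The constants below are independent of $j$ and $K$.

First, Lemma 4.1(b) gives

$$\sum_{k\in B}\big(t_k\Gamma_k+t_k\|Ad^k\|^2+t_k^2V_k\big)\lesssim\varepsilon^2. \tag{16}$$

In particular $\sum_Bt_k^2\lesssim1$. Since $t_k\gtrsim(\varepsilon/R)^p$ on $B$, we obtain

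$$T:=\sum_{k\in B}t_k\lesssim(R/\varepsilon)^p. \tag{17}$$

Thus $\sum_Be_k\lesssim T(\varepsilon^2+R^{2-p}\varepsilon^p)\lesssim R^2$, and summing (14) yields

$$\sum_{k\in B}t_kH_k\lesssim R^2. \tag{18}$$

Second, we improve this bound on $\sum_Be_k$ by means of the convex function

$$E(x):=f(x)-f(z)+\langle S(z),x-z\rangle.$$

Convexity of $f$ and monotonicity of $S$ give

$$\langle F(z),x-z\rangle\le E(x)\le\langle F(x),x-z\rangle.$$

The left side equals $\langle F(z),x\rangle$ and is at least $\langle F(z),r(x)\rangle$. The right side is at most $\langle r(x),\max\{x,F(x)\}-z\rangle$. Hence

$$|E(x^k)|\lesssim R\varepsilon\qquad(k_1\le k\le k_2). \tag{19}$$

We have $\nabla E(x)=F(x)-(S(x)-S(z))$, and $\|\nabla^2E\|\le L$ on $\Omega$. By (5) and (9), every $k\in B$ satisfies

$$E(x^{k+1})-E(x^k)\le-ct_k\|d^k\|^2+C\Big(t_k\Gamma_k^{1-1/p}\varepsilon^{2/p}+t_kH_k^{1/2}\|Ad^k\|+t_k^2V_k\Big).$$

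Sum over $B$ and apply Hölder's inequality with weights $t_k$. By (16)–(19),

$$\sum_{k\in B}t_k\|d^k\|^2\lesssim R\varepsilon+(\varepsilon^2)^{1-1/p}\,T^{1/p}\varepsilon^{2/p}+R\varepsilon+\varepsilon^2\lesssim R\varepsilon.$$

Finally, another application of Hölder's inequality gives

$$\sum_{k\in B}t_k\|d^k\|^p\lesssim T^{1-p/2}(R\varepsilon)^{p/2}\lesssim R^{p-\kappa}\varepsilon^\kappa.$$

Therefore

$$\sum_{k\in B}e_k\lesssim R^p\varepsilon^{2-p}+R^{2-\kappa}\varepsilon^\kappa.$$

Both exponents of $\varepsilon$ are positive because $1<p<2$. Summing the two geometric series over $j$ proves (15). □

We can now prove the main result.

**Theorem 4.1** *Let $1<p<2$, let $F$ be decomposable, and suppose that the NCP (1) has a solution. Assume that*

(i) *$F$ is Lipschitz continuous, or*

(ii) *the solution set of (1) is bounded.*

*Then, for every $x^0\in\mathbb R^n$ and all $\sigma,\beta\in(0,1)$, Algorithm 4.1 either stops at a solution or generates a sequence that converges to a solution. In the latter case $\Psi_p(x^k)=O(k^{-1/p})$.*

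*Proof* We first show that $\{x^k\}$ is bounded. In case (i), fix a solution $z$. By (14) and (15), every $k\le K$ satisfies

$$\|x^k-z\|^2\le\|x^0-z\|^2+C\big(R_K^p+R_K^{2-\kappa}\big).$$

Hence $R_K^2\lesssim R_K^p+R_K^{2-\kappa}$. Both exponents on the right are less than $2$, so $\sup_KR_K<\infty$.

In case (ii), Lemma 2.3 provides $y\ge0$ with $F(y)>0$. The points $w^k:=y+r(x^k)$ are bounded. Since $x^k-r(x^k)\ge0$, we have $\langle x^k-w^k,F(y)\rangle\ge c\|x^k\|-C$. By Lemma 2.2, a bound of the same form holds for $\langle x^k-w^k,F(x^k)\rangle$. Thus (8), with $z=y$, gives

$$2\langle x^k-y,d^k\rangle+\|d^k\|^2\le-c\|x^k\|+C+C\|x^k\|^{2-p}.$$

As $2-p<1$, the right side is negative when $x^k$ lies outside a fixed ball centered at $y$. For such $k$ we get $\|x^{k+1}-y\|\le\|x^k-y\|$. The steps have bounded length, so $\{x^k\}$ is bounded.

In both cases, Lemma 4.1(c) now gives $V_k=O(k^{-1/p})$. Let $x^*$ be an accumulation point, which is then a solution, and apply Lemma 4.2 with $z=x^*$. By (15), $\sum_ke_k<\infty$. By (14), the sequence

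$$\|x^k-x^*\|^2+C\sum_{j\ge k}e_j$$

is nonincreasing. It tends to zero along a subsequence, so $x^k\to x^*$. □

By Lemma 2.3, case (ii) includes every strongly monotone $C^1$ mapping. For $1<p<2$ the theorem therefore contains [6, Proposition 4.1]. Case (i) includes every solvable linear complementarity problem with a symmetric positive semidefinite matrix, and requires no strictly feasible point.

## 5 Counterexamples

In this section, we show that the range of $p$ in Theorem 4.1 is exact under each of (i) and (ii), and that cocoercivity cannot replace decomposability. The examples work for all $\sigma,\beta\in(0,1)$.

Fix a nondecreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$, and put $\eta(s):=\int_0^s\chi$. In the first two examples, $n=2$, $p\ge2$ and $x^k=(\xi_k,\zeta_k)$. If $0<\zeta_k\le1/2$ and $F_2(x^k)\ge1$, then $0<-d_2^k\le\zeta_k^{p+1}\le\zeta_k^3$ by Lemma 3.1(b). Hence

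$$\tfrac34\zeta_k\le\zeta_{k+1}<\zeta_k,\qquad\log(\zeta_k/\zeta_{k+1})\le2t_k\zeta_k^2,\qquad r_2(x^k)=\zeta_k. \tag{20}$$

**Proposition 5.1** *Let $F=\nabla f$ with $f(x)=\eta(\|x\|)-x_1+x_2$ on $\mathbb R^2$. Then $f$ is convex and $C^\infty$, $F$ is Lipschitz continuous, and (1) is solvable. For every $p\ge2$ and every starting point with $\xi_0\ge1$ and $0<\zeta_0\le1/2$, we have $\|x^k\|\to\infty$.*

*Proof* The function $\eta$ is convex, nondecreasing and zero near $0$, and

$$F(x)=\big(x_1/\|x\|-1,\ 1+x_2/\|x\|\big)\qquad\text{for }\|x\|\ge1.$$

This gives the properties of $f$ and $F$, and shows that $(1,0)$ is a solution. By induction, (20) and Lemma 3.1(c) give $\xi_k\ge1$, $0<\zeta_k\le1/2$ and

$$\xi_{k+1}-\xi_k\ge-t_kF_1(x^k)=\frac{t_k\zeta_k^2}{\|x^k\|(\|x^k\|+\xi_k)}\ge\frac{t_k\zeta_k^2}{4\xi_k^2}.$$

If the increasing sequence $\{\xi_k\}$ were bounded, then $\sum t_k\zeta_k^2<\infty$. By (20), $r_2(x^k)$ would stay away from zero, contradicting Lemma 4.1(c). □

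**Proposition 5.2** *There is a convex $C^2$ function $f$ on $\mathbb R^2$ such that $F=\nabla f$ is Lipschitz continuous, the solution set of (1) is nonempty and bounded, and the following holds. For every $p\ge2$ and every starting point in $[2,3]\times(0,1/2]$, the sequence $\{x^k\}$ is bounded and does not converge.*

*Proof* Let $c_j=2$ if $\lfloor\log_2j\rfloor$ is even and $c_j=3$ otherwise. On the open unit disc $U$ centered at $o=(5/2,0)$, define

$$f_0(\xi,\zeta):=\zeta+\sum_{j\ge1}\frac{64^{-j}}j\,\eta(w_j),\qquad w_j:=8^j\zeta-3+(\xi-c_j)^2.$$

Each term is convex, and the series of values and gradients converge uniformly on $U$. Moreover, $\chi'(w_j)\ne0$ forces $5/4<8^j\zeta<4$, which holds for at most one $j$ at each point. The tail $j\ge J$ of the series of Hessians is thus $O(1/J)$ uniformly. So $f_0$ is bounded, convex and $C^2$ on $U$.

To extend it, let $Q:=[2,3]\times[0,1/2]$ and $g(x):=M(\|x-o\|^2-3/5)$. For large $M$, we have $g\le f_0$ near $Q$ and $g\ge f_0+1$ near the boundary of $U$. The function $f:=f_0+\eta(g-f_0)$ is convex on $U$, because $(s,s')\mapsto s+\eta(s'-s)$ is convex and nondecreasing in each variable. It equals $f_0$ near $Q$ and $g+\eta(1)-1$ near the boundary, and we extend it by the latter formula. Its Hessian is bounded and positive semidefinite. Outside $U$ we have $F(x)=2M(x-o)$, so the solution set is nonempty and bounded by Lemma 2.3.

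On $Q$ we have $F_2\ge1$ and

$$F_1=\sum_j\lambda_j(\xi-c_j),\qquad\lambda_j:=\frac{2\cdot64^{-j}}j\chi(w_j),\qquad\sum_j\lambda_j\le\frac2{63}.$$

For $x^k\in Q$, Lemma 3.1 gives $d_1^k=-\theta_kF_1(x^k)$ with $c\le\theta_k\le8$. Hence $\xi_{k+1}$ is a convex combination of $\xi_k$, $2$ and $3$. Together with (20), this keeps the iterates in $Q$ with $\zeta_k>0$. Lemma 4.1(c) then gives $\zeta_k\downarrow0$.

Suppose that $\{\xi_k\}$ converges. Choose $\bar c\in\{2,3\}$ with $|\xi_k-\bar c|\ge1/4$ for all large $k$. Let $J$ be a large power of $2$ such that $c_j=\bar c$ for $J\le j<2J$. Let $k_1\le k<k_2$ be the indices with

$$4\cdot8^{-3J/2}<\zeta_k\le4\cdot8^{-J}.$$

At such an iterate, $\lambda_j=0$ for $j<J$. Some $j\in(J,3J/2]$ satisfies $4<8^j\zeta_k\le32$, and for this index $\lambda_j\gtrsim\zeta_k^2/J$. Also, $\sum_{j\ge2J}\lambda_j\lesssim64^{-J/2}\zeta_k^2$. For large $J$, therefore, $F_1(x^k)$ has the constant sign of $\xi_k-\bar c$, and $|F_1(x^k)|\gtrsim\zeta_k^2/J$. By (20),

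$$|\xi_{k_2}-\xi_{k_1}|\gtrsim\frac1J\sum_{k_1\le k<k_2}t_k\zeta_k^2\gtrsim\frac1J\log\frac{\zeta_{k_1}}{\zeta_{k_2}}\gtrsim1,$$

since $\zeta_{k_1}\ge3\cdot8^{-J}$ and $\zeta_{k_2}\le4\cdot8^{-3J/2}$. As $k_1\to\infty$ with $J$, this contradicts convergence. □

By (4), every Lipschitz continuous decomposable mapping is cocoercive. Our last example shows that Theorem 4.1 does not extend to all cocoercive mappings.

**Proposition 5.3** *For every $1<p<2$, there are a cocoercive $C^1$ mapping $F$ on $\mathbb R^3$ and a starting point such that (1) is solvable and $\|x^k\|\to\infty$.*

*Proof* First, we construct $F$. Let $e=(1,1,1)^T$, let $\Pi$ be the orthogonal projector onto $e^\perp$, and put $\rho:=\|\Pi x\|$. Let $W$ be a skew-symmetric matrix with $We=0$ that rotates $e^\perp$ by a right angle. Define

$$T_0(x):=\chi(\rho)\Pi x,\qquad T_1(x):=\chi(\rho/2)Wx+M\chi(\rho)\rho^{-1/2}\Pi x.$$

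Both mappings are smooth, and their Jacobians are bounded and of the form $\Pi(\cdot)\Pi$. The mapping $T_0$ and the second term of $T_1$ are gradients of convex functions. The Jacobian of the first term of $T_1$ is skew-symmetric outside $1\le\rho\le2$, and in that region the Jacobian of the second term is at least $(M/3)\Pi$. Thus $T_1$ is monotone for a large $M$, which we fix.

For $0<\gamma\le1$, the Jacobian $Z$ of $T_1+\gamma T_0$ is symmetric positive semidefinite where $\rho\le1$. It satisfies $w^TZw\ge\gamma\|\Pi w\|^2$ where $\rho\ge1$. Hence $\|Zw\|^2\lesssim\gamma^{-1}w^TZw$ everywhere.

Fix $\alpha\in(p,2)$ and a small $\varepsilon_1>0$. For $j\ge2$, put $D_j:=\varepsilon_{j-1}^2/2$ and choose $\varepsilon_j\in(0,\varepsilon_{j-1}/2]$ so small that

$$2\varepsilon_j^2\le D_j^2,\qquad\varepsilon_j^2/D_j+\varepsilon_j^\alpha\le\delta_j:=(\varepsilon_jD_j^2)^p.$$

Set

$$F(x):=\sum_{j\ge1}\varepsilon_j^3\,\big(T_1+\varepsilon_j^{\alpha-1}T_0\big)(x/\varepsilon_j^2).$$

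The Jacobian $Z_j$ of the $j$th term satisfies $\|Z_j\|\lesssim\varepsilon_j$ and $\|Z_jw\|^2\lesssim\varepsilon_j^{2-\alpha}w^TZ_jw$. So $F$ is $C^1$, and the Cauchy-Schwarz inequality gives $\|\sum_jZ_jw\|^2\lesssim\sum_jw^TZ_jw$. Integration along segments shows that $F$ is cocoercive.

We have $F(0)=0$, so (1) is solvable, and $\langle e,F(x)\rangle=0$ for all $x$. The norm $\|F(x)\|$ is a nondecreasing function of $\rho$, positive for $\rho>0$. We take $\varepsilon_1$ small enough that $\|F(x)\|\le\rho/16$. In the region $D_j^2\le\rho\le D_j$,

$$F(x)=\sum_{i\ge j}\big(\varepsilon_iWx+(M\varepsilon_i^2\rho^{-1/2}+\varepsilon_i^\alpha)\Pi x\big).$$

In this region, therefore, uniformly in $j$,

$$\|F\|\asymp\varepsilon_j\rho,\qquad\|F\|^p\ge\delta_j,\qquad\|\nabla F+\nabla F^T\|+\|\nabla F\|^2\lesssim\delta_j. \tag{21}$$

Second, we locate the iterates. Put $\rho_k:=\|\Pi x^k\|$ and $s_k:=\langle e,x^k\rangle/3$, and start with $s_0=3$ and a small $\rho_0>0$. We claim that $s_k\ge3$ and $0<\rho_k<1$ for all $k$. Suppose this holds at $k$. Then $r(x^k)=F(x^k)$ and $\|d^k\|\le\rho_k/2$, so $\rho_k/2\le\rho_{k+1}\le3\rho_k/2$. By Lemma 3.1(c),

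$$3(s_{k+1}-s_k)=t_k\sum_i\big(F_i(x^k)+d_i^k\big)\ge0. \tag{22}$$

Thus all coordinates of $x^{k+1}$ exceed $1$, and $r(x^{k+1})=F(x^{k+1})$. Since $V_{k+1}\le V_0$, (7) gives $\|F(x^{k+1})\|\le C\|F(x^0)\|$ with $C$ depending only on $p$. For small $\rho_0$ this forces $\rho_{k+1}<1$, which proves the claim.

Finally, suppose that the nondecreasing sequence $\{s_k\}$ is bounded. Then $V_k\to0$ by the observation after Lemma 4.1, so $\rho_k\to0$. By (22) and Lemma 3.1(c),

$$\sum_kt_k\|F(x^k)\|^p<\infty. \tag{23}$$

Consider $k$ with $2D_j^2\le\rho_k\le D_j/2$. Then (21) holds on $[x^k,x^{k+1}]$. For $a\ge1\ge|b|$, the derivative $v$ is uniformly Lipschitz continuous in $b$, since $\partial_bv=(1-\gamma_b)^2+\phi_p\,\partial_b\gamma_b$ is bounded for $b\ne0$ by (6). In the same range, $|u|\lesssim|b|^{p+1}$. Put $h:=F(x^{k+1})-F(x^k)$. Changing first the second argument of $\psi_p$ and then the first, and using $\|F(x^{k+1})\|\lesssim\|F(x^k)\|$, we get

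$$V_{k+1}\ge V_k-\langle d^k,h\rangle-C\|h\|^2-Ct_k\|d^k\|\|F(x^k)\|^{p+1}.$$

By (21), $\langle d^k,h\rangle+\|h\|^2\lesssim t_k\delta_jV_k$. Consequently,

$$V_{k+1}\ge\big(1-Ct_k\|F(x^k)\|^p\big)V_k, \tag{24}$$

with $C$ independent of $j$.

For large $j$, let $k_2$ be the first index with $\rho_k<2D_j^2$, and let $k_1-1$ be the last earlier index with $\rho_k>D_j/2$. Then (24) holds for $k_1\le k<k_2$, and $k_1\to\infty$ as $j\to\infty$. So (23) gives $V_{k_2}/V_{k_1}\to1$. On the other hand, $\rho_{k_1}>D_j/4$ and $D_j^2\le\rho_{k_2}<2D_j^2$, so (21) gives $V_{k_2}/V_{k_1}\lesssim D_j^2\to0$. This contradiction shows that $s_k\to\infty$. □

## 6 Final remarks

We have determined the values of $p$ for which the descent method of [6] converges on all solvable decomposable problems with a Lipschitz continuous mapping or a bounded solution set: they are exactly $1<p<2$. On this class, choosing $p<2$ gives a convergence guarantee that the Fischer-Burmeister function does not have.

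Two questions are not settled here. For decomposable $F$ and $1<p<2$, the proof of Theorem 4.1 shows that every bounded run converges, but we have not proved boundedness when both (i) and (ii) fail. Also, our estimates use the monotone rule (11), and they do not cover the nonmonotone line search used in the experiments of [6].
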